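# The Gain over 1/2 for 2-Catalog Segmentation Is Θ(√(σ ln(1/σ))) under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

In the 2-Catalog Segmentation problem (2-CSP) one chooses two catalogs of $k$ items out of $n$, and every customer receives the catalog containing more of the items that she likes. A greedy algorithm has ratio $\frac12$. Xu, Ye and Zhang asked for which $k$ this can be improved, and gave an improvement for $k\ge n/3$. We determine the possible improvement up to an absolute constant factor, assuming the randomized Exponential Time Hypothesis (ETH). For every fixed $\sigma=k/n\le\frac12$, the best polynomial-time ratio is $\frac12+\Theta(\sqrt{\sigma\ln(1/\sigma)})$.

The main contribution is the hardness, which follows from a new quasi-random PCP. For every $K=2^s-1\ge3$, it is ETH-hard to distinguish two kinds of $K$-uniform hypergraphs. In the first, some labeling of the vertices makes a random edge look like a random Hadamard codeword. In the second, every labeling makes a random edge look like $K$ independent bits. This combines Khot's quasi-randomness with the predicate of Chan's theorem. The reduction is deterministic and runs in time $2^{N^{1/2+\gamma}}$ on formulas with $N$ clauses, for any fixed $\gamma>0$.

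## 1 Introduction

An instance of 2-CSP is a bipartite graph between a set $A$ of $n$ items and a set $B$ of customers, together with an integer $k$. A solution consists of a partition $B=B_1\cup B_2$ and sets $A_1,A_2\subseteq A$ of size $k$. Its value is $w(A_1,B_1)+w(A_2,B_2)$, where $w$ counts edges. We write $w_*$ for the optimum and $\sigma=k/n$. The problem is due to Kleinberg, Papadimitriou and Raghavan [17].

### 1.1 Previous results

Offering the $k$ most popular items to everybody gives ratio $\frac12$ [17]. For $\sigma=\frac12$, Dodis, Guruswami and Khanna [8] obtained $0.56$. Xu, Ye and Zhang [23] obtained $0.67$ there, and a ratio above $\frac12$ for all $\sigma\ge\frac13$. They also report an unpublished theorem of Asodi and Safra [2], that $\frac12+\epsilon$ is NP-hard when $k$ is unrestricted. As reported, it does not relate $\epsilon$ to $\sigma$, and we do not use it. Feige [9] excluded an approximation scheme under a hypothesis on random 3SAT. Saket [22] did so assuming that NP has no randomized subexponential algorithms.

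Saket's proof uses the quasi-random PCP of Khot [15]; see Hair and Sahai [12] for a recent and shorter version of that PCP. It makes $K$ queries. They all fall in a given half of the proof with probability about $2^{-K}$ in the NO case, and about $2\cdot2^{-K}$ for a suitable half in the YES case. This exponentially small gap is far too weak to give the right dependence on $\sigma$.

Chan [7] proved that the Hadamard predicate, which has only $K+1$ satisfying assignments, is approximation resistant. His instances use negations and need not be quasi-random, so they do not apply to a problem whose only global constraints are on cardinalities.

### 1.2 Our results and techniques

Throughout, $N$ is the number of clauses of a 3SAT formula. Our assumption is the following.

**(H)** For some $\gamma>0$, 3SAT has no bounded-error algorithm with running time $2^{O(N^{1/2+\gamma})}$.

Randomized ETH implies (H) [14]. The assumption is stronger than P $\ne$ NP.

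**Theorem 1.**

(a) *There are an absolute constant $c>0$ and a randomized polynomial-time algorithm with ratio $\frac12+c\sqrt{\sigma\ln(1/\sigma)}$ for all $k\le n/2$.*

(b) *Assume (H) and fix $\sigma\in(0,\frac12]$. No randomized polynomial-time algorithm has ratio $\frac12+3\sqrt{\sigma\ln(1/\sigma)}$ on the instances with $k=\lfloor\sigma n\rfloor$. As $\sigma\to0$ along powers of $\frac12$, the constant $3$ may be replaced by $1+o(1)$.*

(c) *Assume (H). No randomized polynomial-time algorithm has ratio $0.943$ for $k=n/2$.*

Parts (b) and (c) follow from the next theorem. Let $K=2^s-1$, and index $K$-tuples by the nonzero $h\in\mathbb F_2^s$. A *codeword* is a tuple $(c\cdot h)_h$ with $c\in\mathbb F_2^s$.

**Theorem 2.** *Fix $s\ge2$ and $\delta,\gamma>0$. A deterministic algorithm running in time $2^{O(N^{1/2+\gamma})}$ maps a formula to a list of $K$-tuples over a set $\mathcal V$. For a random tuple $(x_h)$ of the list, all $x_h$ have the same distribution $\mu$, they are distinct with probability at least $1-\delta$, and the following hold.*

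- *If the formula is satisfiable, there is $\pi:\mathcal V\to\mathbb F_2$ such that $(\pi(x_h))_h$ is within statistical distance $\delta$ of a uniformly random codeword.*
- *If it is not, then for all functions $f_h:\mathcal V\to[-1,1]$,*
$$\Big|\mathrm E\prod_h f_h(x_h)-\prod_h \mathrm E_\mu f_h\Big|\le\delta. \tag{1}$$

So Khot's probability $2\cdot2^{-K}$ becomes $1/(K+1)$, up to $\delta$. By the one-sided Chebyshev inequality, no larger value is possible for pairwise independent unbiased bits. Correlation between two positions, on the other hand, can be detected in polynomial time [1]. The case $s=2$ is a three-query quasi-random PCP for linear equations.

Our vertices are low-rank matrices over a large field. A sum of random low-rank matrices hides its summands. Golowich [11] used Hadamard families of such sums to construct high-dimensional expanders. Our proof has three steps.

1. We encode the formula as a random low-rank matrix $e$. Some nonzero matrix is almost always orthogonal to $e$ if the formula is satisfiable, and each is rarely so otherwise. This needs a large gap for the minimum distance problem in nearly linear dimension, which the usual tensoring cannot supply.
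2. We hide $e$ inside a Hadamard test by quadratic secret sharing, in the manner of [4].
3. We prove soundness by induction on $s$. The induction removes all higher-order structure, and an inverse theorem for low-rank matrices handles what remains.

Starting from a homogeneous problem is Khot's idea [15], and adding independent tests is Chan's [7]. Other sources are named where they are used.

### 1.3 Organization of the paper

Section 2 gives the algorithm. Section 3 defines the test and Section 4 analyzes it. Section 5 applies it to 2-CSP, and Section 6 contains final remarks. The two long proofs are in the appendices.

## 2 Randomized algorithm

Let $\kappa=c_0\sqrt{\sigma\ln(1/\sigma)}$ for a small absolute constant $c_0$, and let $\epsilon=\kappa/10^4$. Let $d_i$ be the degree of item $i$, $\tau$ the $k$-th largest degree, and $d_*$ the sum of the $k$ largest degrees.

Greedy has value $d_*$, and $w_*\le d_*+k\tau\le2d_*$. If $w_*\le2(1-\epsilon)d_*$, greedy has ratio at least $\frac12(1+\epsilon)$. So assume $w_*>2(1-\epsilon)d_*$. Then $d_*-k\tau<2\epsilon d_*$.

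Let $I=\{i:d_i\ge(1-20\epsilon)\tau\}$. For $z\in\{\pm1\}^B$ and $i\in I$, let $(Wz)_i$ be the average of $z$ over the neighbors of $i$. Let $W^\circ$ be $W$ with its mean row subtracted from every row.

**Lemma 3.** *We have $|I|\ge3k/2$, and the following semidefinite program has value at least $3k/4$:*
$$\text{maximize }\sum_{i,j}W^\circ_{ij}\,a_i\cdot v_j\quad\text{subject to}\quad |v_j|=1,\quad |a_i\cdot v_j|\le|a_i|^2\le1,\quad \sum_i|a_i|^2\le2k .$$

**Proof:** Take an optimal solution. Both of its terms exceed $(1-2\epsilon)d_*$, and $\sum_i(d_i-\tau)_+=d_*-k\tau$. Hence
$$\sum_{i\in A_1}\big[(\tau-w(i,B_1))_++(d_i-\tau)_+\big]\le4\epsilon d_*\le5\epsilon k\tau .$$
So for at least $3k/4$ items of $A_1$ the bracket is at most $20\epsilon\tau$. These items lie in $I$ and have $(Wz)_i\ge\frac12$, where $z=1$ on $B_1$ and $z=-1$ on $B_2$. Likewise, $3k/4$ items of $A_2$ lie in $I$ and have $(Wz)_i\le-\frac12$.

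Set $v_j=z_j$. Set $a_i=1$ on $\lceil3k/4\rceil$ items of the first kind, $a_i=-1$ on as many of the second, and $a_i=0$ elsewhere. Since $\sum a_i=0$, centering does not change the objective. □

Compute a feasible solution of value at least $k/2$. Put $P_i=\min\{1,|a_i|^2+\sigma\}$. Define $t_i\ge0$ by $\Pr[|N(0,1)|>t_i]=P_i$, and put $\omega_i=e^{-t_i^2/2}$. The Gaussian tail estimates give
$$\omega_i\ge P_i\max\{1,t_i\}=\Omega\big(P_i\sqrt{\ln(e/P_i)}\big).$$
Since $P\ln(e/P)$ is increasing on $(0,1]$, we have $\kappa|a_i|/\omega_i\le1$ when $c_0$ is small.

**Randomized Rounding:** Draw a standard Gaussian vector $g$. Let $G_i$ be $(\kappa/\omega_i)\,g\cdot a_i$ plus independent Gaussian noise that makes its variance $1$. Set $z_j=\mathrm{sign}(g\cdot v_j)$. Set $x_i=\mathrm{sign}(G_i)$ if $|G_i|>t_i$, and $x_i=0$ otherwise.

**Adjusting Procedure:** Split the customers according to $z$. Let $A_1$ and $A_2$ be the $k$ items of $I$ with the largest and with the smallest values $(Wz)_i$.

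As in [23], the catalogs depend only on $z$. The vector $x$ serves only in the analysis.

**Lemma 4.** *With probability $1/\mathrm{poly}(n)$, $\ \sum_{A_1}(Wz)_i-\sum_{A_2}(Wz)_i\ge\kappa k/64$.*

**Proof:** The correlation $\rho=\kappa\,a_i\cdot v_j/\omega_i$ of $G_i$ and $g\cdot v_j$ satisfies $|\rho|\le\kappa/\max\{1,t_i\}$. Therefore
$$\mathrm E[x_iz_j]=\frac2\pi\int_0^\rho\frac{e^{-t_i^2/(2(1-r^2))}}{\sqrt{1-r^2}}\,dr=\frac{2\kappa}\pi\,a_i\cdot v_j+O(\kappa^3|a_i|^2).$$
The rows of $W^\circ$ have $\ell_1$ norm at most $2$. So $\mathrm E[x^TW^\circ z]\ge\kappa k/4$ for small $c_0$. Also $\mathrm E\|x\|_1\le3k$.

Following [10], consider $x^TW^\circ z-\kappa\|x\|_1/16$. It has mean at least $\kappa k/16$ and never exceeds $2n$. So it is at least $\kappa k/32$ with probability at least $\kappa k/(64n)$. In that event $x'=kx/(k+\|x\|_1)$ satisfies $x'^TW^\circ z\ge\kappa k/32$.

Subtract from $x'$ its mean and divide by $2$. The result $y$ has sum $0$, $\|y\|_\infty\le1$, $\|y\|_1\le k$ and $y^TWz\ge\kappa k/64$. Since $|I|\ge3k/2$, we can add a common nonnegative vector to the positive and negative parts of $y$ so that both lie in $[0,1]^I$ and have sum $k$. The claim follows from the choice of $A_1$ and $A_2$. □

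In the event of Lemma 4 the solution has value at least
$$(1-20\epsilon)\,k\tau\,(1+\kappa/128)\ge\tfrac12(1+\kappa/256)\,w_*.$$
Repeating the rounding and comparing with greedy proves Theorem 1(a).

## 3 The test

Let $F$ be a field with $q$ elements, where $q$ is a power of $2$. Let $\mathrm{Tr}:F\to\mathbb F_2$ be the trace and $\psi(y)=(-1)^{\mathrm{Tr}\,y}$. For matrices, $\langle X,x\rangle=\sum X_{ij}x_{ij}$ and $\chi_X(x)=\psi(\langle X,x\rangle)$.

Let $\mu_r$ be the distribution of $UV^T$ for uniform $U\in F^{m_1\times r}$ and $V\in F^{m_2\times r}$. A sum of independent samples from $\mu_r$ and $\mu_{r'}$ has distribution $\mu_{r+r'}$. We always take $N$ sufficiently large.

The starting point is the following proposition, proved in Appendix 2.

**Proposition 5.** *Fix $\epsilon,\gamma>0$. In deterministic time $2^{O(N^{1/2+\gamma})}$ one can map a formula to a field $F$ with $N\le q<2N$, integers with $r_0(m_1+m_2)\le N^{1/2+\gamma}$, and a list of pairs $(U_0,V_0)\in F^{m_1\times r_0}\times F^{m_2\times r_0}$. For a random pair of the list, $e=U_0V_0^T$ satisfies:*

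- *if the formula is satisfiable, some $X\neq0$ has $\Pr[\langle X,e\rangle\ne0]\le\epsilon$;*
- *otherwise, every $X\ne0$ has $\Pr[\langle X,e\rangle=0]\le\epsilon$.*

We multiply $U_0$ by a uniformly random scalar. Then in the second case $|\mathrm E\chi_X(\lambda e)|\le\epsilon$ for all $X\neq0$ and $\lambda\ne0$.

**Sharing the noise.** For $s\ge2$, fix an additive injection $\iota:\mathbb F_2^s\to F$. Draw $(U_0,V_0)$ and uniform $U,V$ of the same shapes. For $h\ne0$ with first coordinate $h_1$, put
$$\xi_h=\iota(h)^{-1}(h_1U_0+\iota(h)U)(h_1V_0+\iota(h)V)^T=\frac{h_1}{\iota(h)}\,e+h_1(U_0V^T+UV_0^T)+\iota(h)UV^T .$$
This tuple has three properties.

1. Each $\xi_h$ has distribution $\mu_{r_0}$.
2. If $\langle X,e\rangle=0$, then $(\mathrm{Tr}\langle X,\xi_h\rangle)_h$ is a codeword.
3. $\sum_h\xi_h=\lambda e$ for a fixed $\lambda\ne0$.

For the third, note that $\lambda=\sum_{h_1=1}\iota(h)^{-1}=P'(y)/P(y)$, where $P(y)=\prod_{h_1=0}(y+\iota(h))$ and $y=\iota(1,0,\dots,0)$. The polynomial $P$ is additive and has simple roots, so $P'$ is a nonzero constant.

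**The test $T_s$.** The test $T_1$ outputs one matrix drawn from $\mu_{r_0}$. Let $s\ge2$. For every nonzero $d\in\mathbb F_2^s$, fix a linear surjection $\pi_d:\mathbb F_2^s\to\mathbb F_2^{s-1}$ with kernel $\{0,d\}$. Draw independently the tuple $\xi$ and, for every $d$, an output $y^d$ of $T_{s-1}$. With the convention $y_0^d=0$, output
$$x_h=\xi_h+\sum_{d\ne0}y^d_{\pi_d(h)} .$$
Every $x_h$ has distribution $\mu_{r_s}$, where $r_1=r_0$ and $r_s=r_0+(K-1)r_{s-1}$.

## 4 Analysis of the test

We use two facts about low-rank matrices, both proved in Appendix 1. Their constants do not depend on the ranks or on $m_1,m_2$. In both, all functions take values in $[-1,1]$.

**Lemma 6.** *Let $a=U_1V_1^T\sim\mu_r$ and $b=U_2V_2^T\sim\mu_{r'}$ be independent, with $r,r'\ge1$. Then*
$$\big|\mathrm E[f(a+b)\,c(U_1)\,G(U_2,V_2)]-\mathrm Ef(a+b)\cdot \mathrm Ec\cdot \mathrm EG\big|\le2q^{-1/2}.$$
*In particular, $\mathrm E_b\,|\mathrm E_af(a+b)-\mathrm Ef(a+b)|\le2q^{-1/2}$.*

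**Theorem 7.** *For every $\delta>0$ there is $\eta>0$ such that the following holds for all sufficiently large $q$. Let $a\sim\mu_r$, $b\sim\mu_{r'}$ and $z\sim\mu_{r''}$ be independent, with $r,r'\geq1$ and $1\le r''<r+r'$. If*
$$\mathrm E[f(a+b+z)\,g(a,z)\,g'(b,z)]\ge\delta,$$
*then $|\mathrm E[(f\chi_X)(a+b+z)]|\ge\eta$ for some matrix $X$.*

**Lemma 8.** *For all $K\ge3$ and $\delta>0$ there is $\epsilon>0$ such that the following holds for all sufficiently large $q$. Let $r\ge r_0$, and let $a_{hh'}=a_{h'h}\sim\mu_r$ be independent over the pairs $\{h,h'\}\subseteq[K]$. Let $(\xi_h)$ be independent of them, with each $\xi_h\sim\mu_{r_0}$, and with $|\mathrm E\chi_X(\sum_h\xi_h)|\le\epsilon$ for all $X\ne0$. Then $x_h=\xi_h+\sum_{h'\ne h}a_{hh'}$ satisfies (1).*

**Proof:** Write each $f_h$ as its mean plus a function of mean zero, and expand. It then suffices to show that $|\mathrm E\prod_h f_h(x_h)|\le\delta'=4^{-K}\delta$ when one function, say $f_2$, has mean zero. Let
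$$\Psi(x)=\mathrm E\Big[\prod_{h\ge2}f_h(x_h)\ \Big|\ x_1=x\Big].$$
We show that $\mathrm E\,\Psi(x_1)^2\le\delta'^2$, which is enough.

For $h\ge2$ write $x_h=a_{1h}+w_h$. By Lemma 6, the average of $\chi_X(a_{1h})f_h(a_{1h}+w_h)$ over $a_{1h}$ is within $2q^{-1/2}$ in $L_1$ of $\chi_X(w_h)\,\mathrm E[f_h\chi_X]$. Moreover $\xi_1+\sum_{h\ge2}w_h=\sum_h\xi_h$, because every other term occurs twice. Hence
$$\mathrm E[(\Psi\chi_X)(x_1)]=\mathrm E\chi_X\Big(\sum_h\xi_h\Big)\prod_{h\ge2}\mathrm E[f_h\chi_X]+O(Kq^{-1/2}).$$
The main term vanishes for $X=0$. It is at most $\epsilon$ in absolute value for $X\ne0$.

On the other hand, $\mathrm E\Psi^2=\mathrm E[\Psi(x_1)\prod_{h\ge2}f_h(x_h)]$. Put $a=a_{12}$, $b=\sum_{h\ge3}a_{1h}$ and $z=\xi_1$. For each $z$, fix the other $\xi_h$, and the $a_{hh'}$ with $h,h'\ge2$, so as to maximize this expectation. Then $f_2(x_2)$ is a function $g(a,z)$. The conditional mean of $\prod_{h\ge3}f_h(x_h)$ given $b$ is a function $g'(b,z)$.

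If $\mathrm E\Psi^2>\delta'^2$, Theorem 7 gives $X$ with $|\mathrm E[\Psi\chi_X]|\ge\eta(\delta'^2)$. This is impossible when $\epsilon=\eta(\delta'^2)/2$ and $q$ is large. □

**Lemma 9.** *For all $s\ge1$ and $\delta>0$, the following holds when $\epsilon$ in Proposition 5 is small enough. If the formula is satisfiable, then $(\mathrm{Tr}\langle X,x_h\rangle)_h$ is a codeword with probability at least $1-\delta$. Otherwise $T_s$ satisfies (1).*

**Proof:** The first claim follows from property 2 and a union bound over the boundedly many copies of $e$.

We prove the second by induction. The case $s=1$ is trivial. Let $T_{s-1}$ satisfy (1) with error $\delta/(2K)$. Fix $d$ and condition on everything except $y^d$. Group the factors of $\prod_h f_h(x_h)$ by the value of $\pi_d(h)$. The product is then a constant times a product of bounded functions of the single entries of $y^d$. So we may replace these entries by independent ones, at a cost of $\delta/(2K)$.

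Do this for all $K$ values of $d$. Each entry of $y^d$ occurs in exactly two outputs, $x_h$ and $x_{h+d}$. Each pair $\{h,h'\}$ shares exactly one entry, which belongs to $y^{h+h'}$. By properties 1 and 3, Lemma 8 now applies with error $\delta/2$. □

**Proof of Theorem 2:** Run $T_s$ with a smaller error and a smaller $\gamma$. Draw an independent $a\sim\mu_1$ and output $(x_h+\iota(h)a)_h$. List the outputs for all random choices. Their number is $2^{O(N^{1/2+\gamma})}$.

The entries are distinct with probability $1-O(1/q)$. In the satisfiable case take $\pi(x)=\mathrm{Tr}\langle X,x\rangle$. Since $\langle X,a\rangle$ is within $1/q$ of uniform, the new term adds an almost uniform codeword. In the unsatisfiable case, apply Lemma 9 for each fixed $a$, and then remove $a$ from each factor by Lemma 6. □

## 5 Using the test for 2-CSP

**Proof of Theorem 1(b):** First let $\sigma=2^{-(s+1)}$ with $s\ge2$. Take the list of Theorem 2 with $\delta$ small in terms of $s$. Repeat it so that its length $M$ is divisible by $2^s$.

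The customers are the pairs $(x,b)\in\mathcal V\times\mathbb F_2$. There is an item for every tuple $(x_h)$ of the list, every $c\in\mathbb F_2^s\setminus\{0\}$ and every $b\in\mathbb F_2$. It is liked by the customers $(x_h,\,b+c\cdot h)$. Thus $n=2KM$, and we set $k=\sigma n=KM/2^s$.

Suppose that the formula is satisfiable. Let $B_1=\{(x,\pi(x)):x\in\mathcal V\}$. At least $(K/2^s-2\delta)M$ tuples have distinct entries and are labeled by a nonzero codeword. Each of them gives one item with $K$ neighbors in $B_1$ and one item with $K$ neighbors in $B_2$. So $w_*\ge(1-O(\delta))\,2kK$.

Suppose that it is unsatisfiable, and fix any partition. Let $p_b=\Pr_{x\sim\mu}[(x,b)\in B_1]$ and $p=(p_0+p_1)/2$. For a random item, let $Z$ be the fraction of its $K$ neighbors, counted with multiplicity, that lie in $B_1$.

Fix $(c,b)$. By (1), $Z$ is within statistical distance $2^K\delta$ of an average $Z'$ of $K$ independent bits. As $c\ne0$, the numbers of bits with means $p_0$ and $p_1$ differ by one. So $|\mathrm EZ'-p|\le1/(2K)$. By Hoeffding's lemma, for $\lambda>0$,
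$$\mathrm Ee^{\lambda(Z'-p)}\le e^{\lambda/(2K)+\lambda^2/(8K)}.$$
This bound remains true for random $(c,b)$. By Jensen's inequality, the mean of $Z'-p$ on any event of probability $\sigma$ is at most
$$\beta=\frac1{2K}+\sqrt{\frac{\ln(1/\sigma)}{2K}} .$$
The same holds for $p-Z'$. Therefore
$$w_*\le kK\big[(p+\beta)+(1-p+\beta)+O(2^K\delta/\sigma)\big].$$

So any ratio above $\frac12+\beta$ would contradict (H). Since $K=1/(2\sigma)-1$, we have $\beta=(1+o(1))\sqrt{\sigma\ln(1/\sigma)}$ as $\sigma\to0$.

For general $\sigma\le\frac18$, use the power of two $\sigma'\in[\sigma,2\sigma)$, and add isolated items until $k=\lfloor\sigma n\rfloor$. Then $K\ge3/(16\sigma)$, which gives $\beta<3\sqrt{\sigma\ln(1/\sigma)}$. For $\sigma>\frac18$ the stated ratio exceeds $1$. □

**Proof of Theorem 1(c):** Take $s=3$ and keep the four positions with $h_1=1$. Use the same customers. Make one item per tuple, liked by $(x_h,1)$ for one fixed position and by $(x_h,0)$ for the other three.

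In the satisfiable case the four labels are almost uniform among the words of even weight. So about half of the items have three neighbors in $B_1$, and about half have three in $B_2$. Hence $w_*\ge(3-O(\delta))n$.

Otherwise, fix a partition. The number of neighbors in $B_1$ is within $16\delta$ of a sum $Y$ of four independent bits. For every $j$, the value is at most $(2+\mathrm E|Y-j|+O(\delta))n$. By convexity [13] we may take $Y$ binomial with parameter $p$, and by symmetry $p\le\frac12$.

Use $j=0,1,2$ for $p$ in $[0,0.2]$, $[0.2,0.386]$ and $[0.386,0.5]$ respectively. Each $\mathrm E|Y-j|$ is convex in $p$, and its values at the endpoints are below $0.8283$. Finally, $2.8283/3<0.943$. □

## 6 Final remarks

The rounding produces Gaussian fluctuations, and the hard instances allow only binomial ones of the same order. This is why both bounds have the form $\sqrt{\sigma\ln(1/\sigma)}$. We have not determined the leading constant.

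Our reduction is subexponential because a query is a low-rank matrix with about $\sqrt N$ rows and columns. We do not know whether Theorem 2 holds with a polynomial-time reduction. If it does, Theorem 1(b) and (c) become NP-hardness results.

## References

[1] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.

[2] V. Asodi and S. Safra. On the complexity of the catalog-segmentation problem. Unpublished manuscript, 2001, as cited in [23].

[3] B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra, and D. Steurer. Making the long code shorter. *SIAM J. Comput.*, 2015.

[4] D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. In *STACS*, 1990.

[5] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 2008.

[6] A. Bhattacharyya, S. Kopparty, G. Schoenebeck, M. Sudan, and D. Zuckerman. Optimal testing of Reed–Muller codes. In *FOCS*, 2010.

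[7] S. O. Chan. Approximation resistance from pairwise-independent subgroups. *J. ACM*, 2016.

[8] Y. Dodis, V. Guruswami, and S. Khanna. The 2-catalog segmentation problem. In *SODA*, 1999.

[9] U. Feige. Relations between average case complexity and approximation complexity. In *STOC*, 2002.

[10] A. Frieze and M. Jerrum. Improved approximation algorithms for MAX k-CUT and MAX BISECTION. *Algorithmica*, 1997.

[11] L. Golowich. From Grassmannian to simplicial high-dimensional expanders. arXiv:2305.02512, 2023.

[12] I. M. Hair and A. Sahai. Deterministic hardness of approximation for SVP in all finite $\ell_p$ norms. arXiv:2604.01451, 2026.

[13] W. Hoeffding. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 1956.

[14] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.

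[15] S. Khot. Ruling out PTAS for graph min-bisection, dense k-subgraph, and bipartite clique. *SIAM J. Comput.*, 2006.

[16] S. Khot and R. Saket. Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors. *SIAM J. Comput.*, 2017.

[17] J. Kleinberg, C. Papadimitriou, and P. Raghavan. Segmentation problems. In *STOC*, 1998.

[18] J. Kollár. Sharp effective Nullstellensatz. *J. Amer. Math. Soc.*, 1988.

[19] S. Lang. *Algebra*, third edition, Chapter VIII. Springer, 2002.

[20] A. Polishchuk and D. Spielman. Nearly-linear size holographic proofs. In *STOC*, 1994.

[21] R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In *STOC*, 1997.

[22] R. Saket. Quasi-random PCP and hardness of 2-catalog segmentation. In *FSTTCS*, 2010.

[23] D. Xu, Y. Ye, and J. Zhang. Approximate the 2-catalog segmentation problem using semidefinite programming relaxations. Manuscript, 2002.

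## 7 Appendix 1. The proofs of Lemma 6 and Theorem 7

Let $a=U_1V_1^T\sim\mu_r$ and $b=U_2V_2^T\sim\mu_{r'}$. For $M\in F^{r\times r'}$, consider the shift
$$V_1\mapsto V_1+V_2M^T,\qquad U_2\mapsto U_2+U_1M .$$
It preserves the uniform distribution. It adds $U_1MV_2^T$ to both $a$ and $b$, so it preserves $a+b$. Let $\Pi$ be the average over all $M$, which is an orthogonal projection. For every function $\Phi$ of $(U_1,V_1,U_2,V_2)$,
$$\mathrm E[f(a+b)\Phi]=\mathrm E[f(a+b)\,\Pi\Phi]\le\|\Pi\Phi\|_2 .$$

For fixed $U_1$ and $V_2$, expand $\Phi$ in the characters $\psi(\langle Y,V_1\rangle+\langle Y',U_2\rangle)$. Then $\Pi$ keeps exactly the terms with
$$Y^TV_2=U_1^TY'. \tag{2}$$
Exchanging the roles of $U$ and $V$ gives a second projection $\Pi'$ with the same properties.

**Proof of Lemma 6:** The function $c(U_1)G(U_2,V_2)$ has only terms with $Y=0$. A term with $Y'\ne0$ satisfies (2) with probability at most $1/q$ over $U_1$. So, with error at most $q^{-1/2}$, we may replace $G$ by $c'(V_2)=\mathrm E_{U_2}G$.

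Now expand $c(U_1)c'(V_2)$ in characters of $(U_1,V_2)$. A nontrivial character survives $\Pi'$ with probability at most $1/q$ over $(V_1,U_2)$. So, with the same error, we may replace $cc'$ by its mean. For the last claim take $c=1$ and a suitable sign for $G$. □

The next lemma is the case of Theorem 7 without $z$. Its middle part is a low-error linearity test in the spirit of [21].

**Lemma 10.** *Let $q$ be large in terms of $\delta$. If $\mathrm E[f(a+b)g(a)g'(b)]\ge\delta$, then $|\mathrm E[(f\chi_X)(a+b)]|\ge\delta^8/4$ for some $X$.*

**Proof:** Replace $g$ by $g(a)=\mathrm E_b[f(a+b)g'(b)]$. The correlation is now $\mathrm Eg^2\ge\delta^2$. So $\|\Pi(gg')\|_2^2\ge\rho:=\delta^4$.

Let $\hat g_U(Y)=\mathrm E_V[g(UV^T)\psi(\langle Y,V\rangle)]$, and give the pair $(U,Y)$ the mass $\nu(U,Y)=\Pr[U]\,\hat g_U(Y)^2$. By Parseval's identity, the $U$-marginal of $\nu$ is at most the uniform distribution. For $\zeta=(v,w)\in F^{m_2}\times F^{m_1}$ let
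$$S(\zeta)=\{(U,Y):Y^Tv=U^Tw\}.$$
We use two facts.

- (i) For a fixed pair $(U,Y)$, the $\zeta$ with $(U,Y)\in S(\zeta)$ form a subspace.
- (ii) $\nu(S(0,w))\le1/q$ for $w\ne0$.

Keeping only the first column of (2), we can choose for each $v$ a vector $\zeta(v)=(v,w)$ so that $\mathrm E_v\,\nu(S(\zeta(v)))\ge\rho$. Call $\zeta$ *heavy* if $\nu(S(\zeta))\ge\rho^2/2$. By (i) and (ii), at most $4/\rho^2$ heavy vectors have the same $v$.

Take independent uniform $v_1,v_2$, and let $S=S(\zeta(v_1))\cap S(\zeta(v_2))$. By Cauchy–Schwarz, $\mathrm E\nu(S)\ge\rho^2$. So $\nu(S)\ge\rho^2/2$ with probability at least $\rho^2/2$.

Put $\zeta_\lambda=\zeta(v_1)+\lambda\zeta(v_2)$. By (i), the sets $S(\zeta_\lambda)$ contain $S$ and are disjoint outside it. So $\nu(S(\zeta_\lambda)\setminus S)\le q^{-1/2}$ for all but $\sqrt q$ values of $\lambda$. For random distinct $\lambda,\lambda'$, the vectors $v_1+\lambda v_2$ and $v_1+\lambda'v_2$ are independent and uniform. With probability at least $\rho^2/3$, the vector $\zeta_\lambda$ is heavy and $\nu(S(\zeta_\lambda)\setminus S(\zeta_{\lambda'}))\le q^{-1/2}$.

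Fix the best value of $v_1+\lambda v_2$ and the best heavy vector over it. We obtain a set $S^*$ with $\nu(S^*)\ge\rho^2/2$ such that, for a fraction $\rho^4/12$ of all $v$, some $w$ satisfies $\nu(S^*\setminus S(v,w))\le q^{-1/2}$.

Every direction has a line containing two such $v$. So, by (i), every $v$ has some $w(v)$ with
$$\nu\big(S^*\setminus S(v,w(v))\big)\le2q^{-1/2}.$$
Put $w'=w(v+\lambda v')+w(v)+\lambda w(v')$. Then $S(0,w')$ contains $S^*$ up to measure $6q^{-1/2}$, and (ii) forces $w'=0$. Thus $w(v)=Xv$ for a matrix $X$.

A pair with $Y\ne X^TU$ lies in $S(v,Xv)$ for at most a fraction $1/q$ of all $v$. Averaging over $v$ gives $\nu\{Y=X^TU\}\ge\rho^2/3$. With $c(U)=\hat g_U(X^TU)$, this reads
$$\rho^2/3\le \mathrm Ec^2=\mathrm E[(f\chi_X)(a+b)\,c(U_1)\,(g'\chi_X)(b)].$$
Lemma 6 finishes the proof. □

**Proof of Theorem 7:** Put $y=a+b$. For a fraction at least $\delta/2$ of the values $z$, the conditional correlation is at least $\delta/2$. Apply Lemma 10 to $f(\cdot+z)$ for these $z$. We obtain matrices $X(z)$ and signs $c(z)$ with
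$$\mathrm E[f(y+z)\Phi]\ge\eta_1:=(\delta/2)^9/4,\qquad \Phi=c(z)\chi_{X(z)}(y).$$

Now write $y=U_1V_1^T$ and $z=U_2V_2^T$, and use the shifts for this pair. The matrix $M$ has more rows than columns. Let $z'=(U_2+U_1M)V_2^T$, and let $\mathcal Z$ be any set of pairs $(U_2,V_2)$.

The quantity $\|\Pi(\Phi1_{\mathcal Z})\|_2^2$ is the mean product of $\Phi1_{\mathcal Z}$ with a random shift of itself. The average of this product over $V_1$ vanishes unless $(X(z)+X(z'))^TU_1=0$. If $u$ lies outside the column space of $M$, then $U_1u$ is uniform and independent of $U_2,V_2,z'$. Hence
$$\|\Pi(\Phi1_{\mathcal Z})\|_2^2\le\Pr[(U_2,V_2)\in\mathcal Z,\ X(z)=X(z')]+1/q. \tag{3}$$
With probability at least $1-2/q$, the matrix $M$ has full column rank. Then $U_2+U_1M$ is uniform and independent of $(U_2,V_2)$.

Let $\theta=(\eta_1/10)^2$. Let $L(V_2)$ be the set of values that $X(z)$ takes with probability at least $\theta$ given $V_2$. Define $L'(U_2)$ in the same way. Both sets have at most $1/\theta$ elements.

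By (3), the event $X(z)\notin L(V_2)$ contributes at most $\sqrt{\theta+3/q}$ to $\mathrm E[f\Phi]$. Using $\Pi'$, the same bound holds for the event $X(z)\in L(V_2)\setminus L'(U_2)$.

Let $\mathcal L=\{X:\Pr[X\in L(V_2)]\ge\theta^2\}$, so that $|\mathcal L|\le\theta^{-3}$. Since $U_2$ and $V_2$ are independent, $L(V_2)\cap L'(U_2)$ has an element outside $\mathcal L$ with probability at most $\theta^2\cdot\theta^{-1}=\theta$.

The remaining event therefore contributes at least $\eta_1/2$. So for one $X\in\mathcal L$ and some $G$ with values in $[-1,1]$,
$$\mathrm E[(f\chi_X)(y+z)\,G(U_2,V_2)]\ge\eta_1\theta^3/2 .$$
By Lemma 6 we may take $\eta=\eta_1\theta^3/4$. □

## 8 Appendix 2. The proof of Proposition 5

The symbols of this appendix are local to it.

### 8.1 Arithmetization

The following lemma uses the routing and quotient techniques of [20, 5].

**Lemma 11.** *Fix $D\ge3$. Take a system of $S$ equations over $\mathbb F_2$, each of degree at most two and on at most three variables, in which every variable occurs. Let $h=\lceil(3S)^{1/(D-1)}\rceil$, and let $F$ be a finite field of characteristic two with at least $h$ elements. In polynomial time one can construct:*

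- *$O_D(1)$ unknown polynomials $G_\alpha(p_1,\dots,p_D)$, with a bound $d_{\alpha,i}\le3h$ on the degree of $G_\alpha$ in $p_i$;*
- *$O_D(1)$ identities $Q_c(p,G(p))=0$, where $Q_c$ has degree at most two in $G$ and at most $h$ in each $p_i$.*

*Over every extension of $F$, their solutions correspond bijectively to those of the system, and each variable is the value of some $G_\alpha$ at a fixed point. If the system is homogeneous linear, so are the identities.*

**Proof:** Take $H\subseteq F$ of size $h$. Store the occurrences of the variables in an array $A$ on $H^{D-1}$, with zeros in the unused places. There are three permutations of $H^{D-1}$ such that the system becomes a list of pointwise conditions on $A$ and its three permuted copies. Two of the permutations bring together the occurrences of each equation. The third cycles through the occurrences of each variable.

By the Beneš–Clos routing theorem, a permutation of $H^{D-1}$ is a product of $2D-3$ permutations, each changing only one coordinate. Suppose that $\pi$ changes coordinate $i$. View $A$ and $A'$ as arrays on $H^D$ that do not depend on $p_D$, and introduce an array $B$ that does not depend on $p_i$. Then $A'=A\circ\pi$ is expressed by
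$$1[p_D=p_i]\,(B-A)=0,\qquad 1[p_D=\pi(p)_i]\,(B-A')=0\qquad\text{on }H^D,$$
and these conditions determine $B$.

Interpolate all arrays and coefficients with degree below $h$ in each variable. Use degree zero in a variable on which an array does not depend. Each condition now says that a polynomial $E(p,G(p))$ vanishes on $H^D$.

Let $Z(y)=\prod_{a\in H}(y-a)$. By successive division, the condition is equivalent to $E=\sum_lZ(p_l)R_l$, where $R_l$ has degree below $h$ in $p_1,\dots,p_{l-1}$ and at most $3h$ in the other variables. The $R_l$ are unique. Add them to the unknowns. □

### 8.2 A minimum distance gap in nearly linear dimension

**Proposition 12.** *For all $C\geq1$ and $\gamma>0$ there is $\epsilon_0>0$ with the following property. In deterministic time $2^{O(N^\gamma)}$ one can map a formula to a homogeneous linear system over $\mathbb F_2$ of total size $O(N^{1+\gamma})$, and a list of linear forms with at most $N^\gamma$ terms each, such that:*

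- *if the formula is satisfiable, some nonzero solution makes at most a fraction $\epsilon_0$ of the forms nonzero;*
- *otherwise, every nonzero solution makes at least a fraction $C\epsilon_0$ of the forms nonzero.*

The linear forms below come from Reed–Muller testing, as in [3]. The view of a cheating solution as a superposition of assignments follows [16].

**Construction.** Let $R=\lceil8C\rceil$, and take $t$ large in terms of $R$. Put $j=t+1$ and $L=2^j$. Take $d$ large in terms of $t$ and $\gamma$, and put $D=d^2$.

Write the formula as $O(N)$ quadratic equations on three variables each, including $y^2=y$ for every variable. Apply Lemma 11 with a field of size $q=\Theta(h\log h)$. Every $G_\alpha$ has total degree at most $\Delta=3hD=o(q)$. Identify $F^D$ with the space of $d\times d$ matrices.

Let $\mathbb A=F[x_1,\dots,x_j]/(x_1^2,\dots,x_j^2)$. Its basis consists of the monomials $x^S$ with $S\subseteq[j]$. For $\theta\in F^j$, let $\Lambda(\theta)$ be multiplication by $\sum\theta_ix_i$. A *block* is a triple $\omega=(p,U,V)$, where $p\in F^D$ and $U:\mathbb A\to F^d$, $V:F^d\to\mathbb A$ are linear maps. Its points are
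$$\phi_\omega(\theta)=p+U\Lambda(\theta)V,\qquad\theta\in F^j.$$
Every axis-parallel line is the point set of a block, since we can arrange that $U\Lambda(\theta)V$ is $\theta_1$ times a matrix unit.

For each point $p$, introduce Boolean variables for the bits of the values $G_\alpha(p)$. An assignment to the bits of a block is *valid* if it comes from polynomials that obey the degree bounds and satisfy the identities at the points of the block.

The unknowns of our system are $T(m)\in\mathbb F_2$, one for each multilinear monomial $m$ of degree at most $t$ whose bits lie in a common block. Extend $T$ linearly to polynomials with coefficients in $\mathbb F_2$ or in $F$. The equations are as follows.

- **(L1)** $T(g)=0$ whenever $g$ has degree at most $t$ in the bits of a block and vanishes on all its valid assignments.
- **(L2)** For all $l\le t$, all indices $\alpha_a$ and all $\theta_a\in F^j$, the function $\omega\mapsto T\big(\prod_{a\le l}G_{\alpha_a}(\phi_\omega(\theta_a))\big)$ is a polynomial of degree at most $t\Delta$ in each coordinate of $\omega$.

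Index the bits of a block by $\theta$, so that all blocks have the same number $n_0=q^{O_t(1)}$ of bits. Then $T$ induces a functional $T_\omega$ on the polynomials of degree at most $t$ on $\mathbb F_2^{n_0}$. Our list of forms consists of the values of $T_\omega$ on the indicators of all affine subspaces of codimension $t$, for all $\omega$.

There are $q^{D+2Ld}$ blocks. We keep a basis of (L1) for each block, found by enumerating its assignments. We impose (L2) separately on every axis-parallel line in the space of blocks. The total size is
$$q^{D+2Ld+O_t(1)}=O(N^{1+\gamma})$$
when $d$ is large. The bounds on the forms and on the running time follow in the same way.

If the formula is satisfiable, let $T$ be evaluation at a solution $G$. Then (L1) and (L2) hold, and a fraction $\epsilon_0=2^{-t}$ of the forms is nonzero. It remains to prove soundness.

**Lemma 13.** *If $T\ne0$ satisfies (L1), then $T_\omega\ne0$ for a fraction $1-o(1)$ of all blocks.*

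**Proof:** Suppose that $T_\omega$ is nonzero on a product of at most $t$ bits. Let $\Theta\subseteq F^j$ have density above $\Delta/q$. On valid assignments, every bit is a linear function of the bits at $\phi_\omega(\Theta)$. By (L1), we can exchange one factor for a bit at such a point and keep $T_\omega$ nonzero. Do this for one factor after another. We conclude:

(∗) For all but a fraction $t\Delta/q$ of the tuples $(\theta_1,\dots,\theta_t)$, $T$ is nonzero on some monomial supported at the points $\phi_\omega(\theta_a)$.

We now define a random walk on blocks with four kinds of moves.

- **(a)** Replace $p$ by $\phi_\omega(1,0,\dots,0)$.
- **(b)** Add $u\,\varepsilon$ to $U$ and $x^{[j]}v^T$ to $V$. Here $u,v\in F^d$ are uniform and $\varepsilon:\mathbb A\to F$ is the constant term.
- **(c)** For uniform $A\in GL_j(F)$, replace $(U,V)$ by $(U\hat A,\hat A^{-1}V)$. Here $\hat A$ is the automorphism of $\mathbb A$ with $\hat A\Lambda(\theta)\hat A^{-1}=\Lambda(A\theta)$. It exists because linear forms square to zero in characteristic two.
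- **(d)** Replace $(U,V)$ by $(Ug,gV)$, where $g$ is the involution $x^S\mapsto x^{S\triangle\{j\}}$.

Moves (a), (b) and (c) preserve the point set. For (b), this is because $\varepsilon\Lambda(\theta)=0$ and $\Lambda(\theta)x^{[j]}=0$. Move (d) preserves the points with $\theta_j=0$, because $g$ commutes with $x_1,\dots,x_t$.

A *round* consists of (b), (c) and (d). The first $t$ columns of $A$ are almost uniform. So by (∗), a round keeps $T_\omega$ nonzero with probability $1-o(1)$.

Consider $L$ consecutive rounds with matrices $A_1,\dots,A_L$. Put $g_l=\hat A_lg$ and $P_l=(g_l\cdots g_L)^{-1}$. The vectors drawn in round $l$ contribute $u_l\,\varepsilon P_l^{-1}$ to the final $U$, and $P_lx^{[j]}v_l^T$ to the final $V$. Suppose that the functionals $\varepsilon P_l^{-1}$ form a basis, and that so do the vectors $P_lx^{[j]}$. Then the final pair $(U,V)$ is uniform and independent of the initial block.

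These two conditions say that two rational functions of bounded degree in the entries of the $A_l$ are nonzero. So they hold with probability $1-O(1/q)$, provided that they hold for one choice.

Take the $A_l$ to be permutation matrices. Then every $P_l$ acts on the monomials as an automorphism of the $j$-cube. Put $w_l=P_l(1)$, with $P_{L+1}$ the identity. We have $w_l=P_{l+1}g(1)$ and $w_{l-1}=P_{l+1}g\hat A_l^{-1}(x_j)$. So the choice of $A_l$ can make $w_{l-1}$ any neighbor of $w_l$. Let $w_L,\dots,w_1$ be a Hamiltonian path. Then $\varepsilon P_l^{-1}$ is the coefficient of $w_l$, and $P_lx^{[j]}$ is the monomial complementary to $w_l$. Both conditions hold.

Start at any block with $T_\omega\ne0$. Run $D+1$ phases, each consisting of move (a) and then $L$ rounds. With probability $1-o(1)$, the basis conditions hold in every phase.

Given such matrices $A_l$, the point $p$ receives $D$ independent increments $U\Lambda(1,0,\dots,0)V$ with uniform $U,V$. A nontrivial character of $F^D$ has mean at most $1/q$ on each increment. So the final $p$ is within $q^{-D/2}$ of uniform. The final $(U,V)$ is uniform and independent of it.

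Thus the walk ends at an almost uniform block, and there $T_\omega\ne0$ with probability $1-o(1)$. □

Call $\omega$ *good* if $T_\omega$ is a sum of at least one and at most $R$ distinct point evaluations.

**Lemma 14.** *If $T$ satisfies (L1) and (L2), and at least half of the blocks are good, then the formula is satisfiable.*

**Proof:** We pass from $T$ to functionals over function fields, and find a point that they all detect.

*Step 1: low rank.* Call the constant $1$ and the expressions $G_\alpha(\phi_\omega(\theta))$ *values*. For $e\le t$, apply $T$ to a product of $e$ values times a product of $t-e$ values. This gives a matrix, whose rank is at most $R$ when $\omega$ is good. By (L2), its minors of order $R+1$ are polynomials in $\omega$ of degree $O(\Delta)=o(q)$. They vanish on half of the blocks, so they vanish identically.

Let $Y$ be a linear functional on the forms of degree $t$. Say that a form $g$ of degree $e\le t$ *annihilates* $Y$ if $Y(gg')=0$ for all $g'$ of degree $t-e$. Multiples of annihilators are annihilators. Say that $Y$ has *rank at most $R$* if the annihilators have codimension at most $R$ in every degree.

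Define a functional $W$ on forms in variables $z_0,z_\alpha$ by substituting $z_0=1$ and $z_\alpha=G_\alpha(p)$, and applying $T$. By (L2), its values are polynomials in $p$.

For each $i\in[D]$, define $Y_i$ in the same way on forms in variables $y_0$ and $y_{\alpha,l}$ with $l\le d_{\alpha,i}$. Here $y_{\alpha,l}$ stands for the coefficient of $p_i^l$ in the restriction of $G_\alpha$ to a line in direction $i$. By interpolation, this is a fixed linear combination of values on the line. The values of $Y_i$ are polynomials in the coordinates other than $p_i$.

Extend all these functionals linearly to the algebraic closure $\Omega$ of $F(p_1,\dots,p_D)$. By the first paragraph they have rank at most $R$. Put
$$\mathrm{ev}_i(y)=\Big(y_0,\ \big(\textstyle\sum_ly_{\alpha,l}\,p_i^l\big)_\alpha\Big).$$
By (L1), $W(g)=Y_i(g\circ\mathrm{ev}_i)$, and the homogenized $Q_c(p,\cdot)$ annihilate $W$. These relations hold at all points of $F^D$ and have degree below $q$, so they are polynomial identities.

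*Step 2: $W$ is nonzero in low degree.* Take a good block. Each of its at most $R$ assignments can be isolated from the others by a Boolean polynomial of degree below $R$. Multiply this polynomial by a linear relation that holds for the restrictions of all polynomials obeying the degree bounds. By (L1), the isolated assignment satisfies the relation. So each assignment is such a restriction.

Hence the assignments take distinct values at some point $p$ of the block. There we can isolate one of them by a polynomial over $F$ of degree below $R$. Thus
$$W(z_0^{t-l}g)\ne0\quad\text{for some form $g$ of degree }l<R. \tag{4}$$

*Step 3: a common point.* The effective Nullstellensatz [18] gives a number $M(e)=M(e,R)$ with the following property, over any algebraically closed field. If $g$ vanishes on the common zeros of a set of polynomials of degree at most $e$ in at most $R$ variables, then $g^{M(e)}$ lies in their ideal.

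For a functional of rank at most $R$, at most $R$ variables remain modulo the linear annihilators. So if a form $g$ vanishes on the common zeros of the annihilators of degree at most $e$, then $g^{M(e)}$ is an annihilator, provided that its degree is at most $t$.

Put $E=R\,M(R)$ and assume $t\ge E+M(E)+R$. By (4), $z_0^{M(E)}$ does not annihilate $W$. Therefore the annihilators of $W$ of degree at most $E$ have a common zero $z$ over $\Omega$ with $z_0=1$. In particular, $Q_c(p,z)=0$ for all $c$.

For $I\subseteq[D]$, let $k_I\subseteq\Omega$ be the algebraic closure of $F(p_l:l\notin I)$. Let $\Gamma_i$ be the projective zero set of the annihilators of $Y_i$ of degree at most $R$. Any $R+1$ points impose independent conditions on forms of degree $R$, so $|\Gamma_i|\le R$. This finite set is defined over $k_{\{i\}}$, so its points have coordinates in $k_{\{i\}}$.

We claim that $z$ is proportional to $\mathrm{ev}_i(y)$ for some $y\in\Gamma_i$. Otherwise there is a product $g$ of at most $R$ linear forms that vanishes on $\mathrm{ev}_i(\Gamma_i)$ but not at $z$. (If $\Gamma_i$ is empty, take $g=z_0$.) Then $(g\circ\mathrm{ev}_i)^{M(R)}$ annihilates $Y_i$, so $g^{M(R)}$ annihilates $W$. Its degree is at most $E$, which forces $g(z)=0$, a contradiction.

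Since $z_0=1$, we may normalize $y_0=1$. So for every $i$, the coordinate $z_\alpha$ lies in $k_{\{i\}}[p_i]$ and has degree at most $d_{\alpha,i}$.

*Step 4: the point is a polynomial.* For disjoint $I$ and $J$, the fields $k_I$ and $k_J$ are algebraically independent over the algebraically closed field $k=k_{I\cup J}$. So they are linearly disjoint over $k$ [19]. Inside $k_I\otimes_kk_J$ we get
$$k_I[p_I]\cap k_J[p_J]=(k_I\otimes k[p_I])\cap(k[p_J]\otimes k_J)=k[p_{I\cup J}].$$
By induction, $z_\alpha\in\bar F[p_1,\dots,p_D]$. These polynomials obey the degree bounds and satisfy the identities. By Lemma 11, the quadratic system has a solution over $\bar F$. It contains the equations $y^2=y$, so the formula is satisfiable. □

**Proof of Proposition 12:** We use the following form of the theorem of [6]. There is an absolute constant $\epsilon_1>0$ such that, if $f:\mathbb F_2^{n_0}\to\mathbb F_2$ is at Hamming distance $w$ from the polynomials of degree at most $n_0-t-1$, then the sum of $f$ over a random affine subspace of codimension $t$ equals $1$ with probability at least $\min\{w2^{-t-1},\epsilon_1\}$.

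Every functional $T_\omega$ has the form $g\mapsto\sum_xf(x)g(x)$, where $f$ is determined modulo those polynomials. Take $t$ so large that $R2^{-t-1}<\epsilon_1$.

Suppose that a nonzero solution makes less than a fraction $C\epsilon_0\le R2^{-t-3}$ of the forms nonzero. By Markov's inequality, three quarters of the blocks have $w\le R$. By Lemma 13, at least half of the blocks are good. By Lemma 14, the formula is satisfiable. □

### 8.3 Making the checks low-rank

**Proof of Proposition 5:** Apply Proposition 12 with $C=(1+\ln(2/\epsilon))/\epsilon$ and a small $\gamma'>0$. Split long equations by introducing partial sums, and add a trivial equation for any variable that does not occur. Apply Lemma 11 to this linear system, with a large even $D$ and a field of size $q\in[N,2N)$.

Let $X$ hold the coefficients of the polynomials $G_\alpha$. Its rows are indexed by $\alpha$ and a monomial in the first $D/2$ variables. Its columns are indexed by the monomials in the other variables. All individual degrees are at most $3h$, so
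$$m_1,m_2=O\big(N^{(1+\gamma')D/(2D-2)}\big).$$
For a fixed point $p$, any combination $\sum_\alpha c_\alpha G_\alpha(p)$ has the form $u^TXv$. The entries that are forbidden by the degree bounds form a union of $O(1)$ rectangles.

Let $\langle X,e\rangle$ be a linear combination, with independent uniform coefficients in $F$, of the following forms:

1. for each forbidden rectangle, $u^TXv$ with $u$ and $v$ uniform on its two sides;
2. each $Q_c(p,G(p))$, at a uniform point $p$;
3. $\kappa=\lceil\ln(2/\epsilon)/(C\epsilon_0)\rceil$ independent random forms from the list of Proposition 12.

Each variable of the linear system is a value $G_\alpha(p)$. So $e$ is an explicit sum of $r_0=O(N^{\gamma'})$ matrices of rank at most one. The bounds on size and time hold when $\gamma'$ is small and $D$ is large.

If the formula is satisfiable, let $X$ encode the solution given by Proposition 12. The forms of the first two kinds vanish. Some form of the third kind is nonzero with probability at most $\kappa\epsilon_0\le\epsilon$.

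Now let the formula be unsatisfiable and $X\ne0$. If $X$ violates a degree bound or an identity, a form of the first or second kind is nonzero with probability $1-o(1)$. Otherwise $X$ encodes a nonzero solution over $F$. One of its components in an $\mathbb F_2$-basis of $F$ is a nonzero solution over $\mathbb F_2$. So some form of the third kind is nonzero with probability at least
$$1-(1-C\epsilon_0)^\kappa\ge1-\epsilon/2.$$
Whenever one of the forms is nonzero, their random combination vanishes with probability $1/q$. Hence $\Pr[\langle X,e\rangle=0]\le\epsilon$ for large $N$. □
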